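# The Exact Approximation Rate of Stochastic Process Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference in function space needs families that can represent non-Gaussian processes. Ma and Hernández-Lobato introduced one such family, stochastic process generators (SPGs), and showed that it is dense in maximum mean discrepancy (MMD). That theorem gives no rate, and it does not concern the grid-functional KL divergence on which their inference is based. We determine, up to constant factors, the worst-case grid-functional KL error of SPGs with $S$ basis functions, over all processes of bounded second moment observed in white noise. For a grid of $N$ random points, with $\mathbb EN<\infty$ and $\mathbb P(N\ge4)>0$, the error has order
$$\sup_{k\ge1}S^{-2/k}\,\mathbb E[N\mathbf 1\{N\ge k\}].$$
For the geometric grids used in practice, with tail $e^{-\beta k}$, this is $\sqrt{\log S}\,\exp(-\sqrt{8\beta\log S})$. The upper bound needs no smoothness and is independent of the input dimension. The lower bound holds for arbitrary basis functions, coefficient distributions and noise levels.

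## 1 Introduction

Function-space inference approximates a distribution over functions directly, without passing through a distribution over network weights [2, 4]. Its natural objective, the KL divergence between processes, is often infinite [3]. Ma and Hernández-Lobato [1] therefore average the KL divergence over finite measurement sets of random size. They minimize this *grid-functional KL divergence* over SPGs, which are random linear combinations of $S$ neural basis functions.

The theoretical support for this family is an expressiveness theorem [1, Proposition 4]: a square-integrable process can be approximated arbitrarily well in MMD by an SPG. Three questions remain. i) Does approximation hold in the divergence that is optimized? Small MMD does not imply small KL divergence. ii) How many basis functions are needed? The proof in [1] truncates the Karhunen–Loève expansion, which gives no uniform rate because the spectrum may be flat over arbitrarily many modes. iii) Could a better decoder or better basis functions reduce this number?

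We answer these questions as follows.

- We show that SPGs approximate all processes of bounded second moment, observed in white noise, *uniformly* in grid-functional KL divergence and at an explicit rate (Proposition 1). The same SPG has MMD error $O(S^{-1/2})$.
- We prove a matching lower bound for every model built on $S$ basis functions (Proposition 2).
- We evaluate the rate for geometric, fixed-size and heavy-tailed grids. We also show that uniform approximation is possible exactly when the expected grid size is finite (Proposition 3).

## 2 Backgrounds

**Grid-functional KL divergence.** Let $\mathcal T\subset\mathbb R^d$ be compact, and let $\mu$ be a non-atomic Borel probability measure on it, such as the uniform distribution. Let $\mathbf X_{\mathcal D}\subset\mathcal T$ be a fixed, possibly empty, set of $|\mathcal D|$ training inputs. Draw an integer $N\ge0$ and then independent points $\mathbf x_1,\dots,\mathbf x_N\sim\mu$. The grid $\mathbf X=\mathbf X_{\mathcal D}\cup\{\mathbf x_1,\dots,\mathbf x_N\}$ almost surely has $n=|\mathcal D|+N$ distinct points. Writing $\mathbf f^{\mathbf X}$ for the values of $f$ on the grid, define
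$$\mathcal D_{grid}[q\|p]=\mathbb E_{\mathbf X}\,D_{KL}[q(\mathbf f^{\mathbf X})\|p(\mathbf f^{\mathbf X})].$$
In [1], $N$ is geometric. In [2], the grid has a fixed size.

**Stochastic process generators.** An SPG has the form
$$f=\sum_{s=1}^Sa_s\phi_s+\nu, \tag{1}$$
where $\nu$ is independent Gaussian white noise, with variance $\tau^2$ at each point. The $\phi_s$ are neural networks, and $\mathbf a$ is produced from a Gaussian latent variable by the decoder of a variational auto-encoder.

## 3 Problem setting and the worst-case error

**Targets.** As in [1, Proposition 2], a target $p$ is the law of $g+\epsilon$. Here $g$ is a jointly measurable process and $\epsilon$ is independent Gaussian white noise of variance $\sigma^2>0$. Put
$$\|g\|^2=\int g^2\,d\mu+\sum_{\mathbf x\in\mathbf X_{\mathcal D}}g(\mathbf x)^2 .$$
For $B>0$, let $\mathcal P_B$ be the class of targets with $\mathbb E\|g\|^2\le B\sigma^2$. The law of $g$ may be a prior or a posterior. By rescaling, we take $\sigma=1$.

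**Approximating families.** We prove the upper bound for a small family and the lower bound for a large one.

A *neural SPG* is a process (1) with $\tau=1$, in which the $\phi_s$ are ReLU networks and
$$h\sim\mathcal N(0,1),\qquad \mathbf a\mid h\sim\mathcal N(\mathbf m(h),\varsigma^2I)$$
for a ReLU network $\mathbf m$ and some $\varsigma>0$. The widths of the networks are unrestricted.

The family $\mathcal Q_S$ consists of all processes (1), with arbitrary measurable $\phi_s$, an arbitrary law for $\mathbf a$, and any $\tau\ge0$. The worst-case error is
$$\mathcal E(S)=\sup_{p\in\mathcal P_B}\ \inf_{q\in\mathcal Q_S}\mathcal D_{grid}[q\|p].$$

**The rate.** For a random non-negative integer $Z$, define
$$R_Z(S)=\sup_{k\ge1}S^{-2/k}\,\mathbb E[Z\mathbf 1\{Z\ge k\}].$$
Logarithms are natural, and $\asymp$ denotes equality up to positive factors independent of $S$.

## 4 Expressiveness of Stochastic Process Generators

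### 4.1 A uniform upper bound

**Proposition 1** (Upper bound). *Suppose $\mathbb En<\infty$ and $\mathbb P(n\ge4)>0$. There is a constant $C$, depending only on $B$ and the law of $n$, with the following property. For every $p\in\mathcal P_B$ and $S\ge1$, some neural SPG $q$ with at most $S$ basis functions satisfies*
$$\mathcal D_{grid}[q\|p]\le C\,R_n(S).$$
*Given a continuous positive definite kernel on $L^2(\mu)$ bounded by $1$, one can choose $q$ so that, in addition, the MMD between the laws of $\sum_sa_s\phi_s$ and $g$ is at most $CS^{-1/2}$.*

The last sentence is a quantitative version of the expressiveness theorem of [1], for path laws on $L^2(\mu)$. Its rate is the usual Monte Carlo rate. The KL bound is the substantial part.

The proof is in Appendix A.1. We sort the sample paths of $g$ by amplitude and draw a prescribed number of paths from each class. These paths are then approximated by networks and used as basis functions. The allocation among classes is chosen to work for all grid sizes at once.

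### 4.2 A lower bound for every choice of basis

The construction above uses little of the freedom in (1), since it essentially selects one of $S$ functions. A general member of $\mathcal Q_S$ has a continuum of sample paths. Its noise-free part can even have a density on every grid of at most $S$ points. Nevertheless, this freedom improves the worst case by at most a constant factor.

**Proposition 2** (Lower bound). *Suppose $\mathbb P(N\ge4)>0$. There is $c>0$, depending only on $B$ and the law of $N$, such that for all $S\ge1$,*
$$\mathcal E(S)\ge c\,\min\{1,R_N(S)\}.$$

The proof is in Appendix A.2, and its idea explains the rate. With probability about $r^{-2}$, the target selects one of $M$ independent functions of amplitude $r$. Otherwise it is zero. We show that an $S$-dimensional space can imitate only $O(S)$ of these functions. If $r$ is a large multiple of $S^{1/k}$, then $k$ noisy evaluations can distinguish $M=Se^{\Theta(k)}$ of them. The missing functions then cost about $kr^{-2}\asymp kS^{-2/k}$ in KL divergence.

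### 4.3 The exact rate

**Proposition 3** (Exact rate). *Suppose $\mathbb P(N\ge4)>0$. Then $\mathcal E(S)\to0$ if and only if $\mathbb EN<\infty$. Moreover, the following hold for $S\ge3$.*

*i) If $\mathbf X_{\mathcal D}=\emptyset$ and $\mathbb EN<\infty$, then $\mathcal E(S)\asymp R_N(S)$. In particular, $\mathcal E(S)\asymp S^{-2/k}$ for grids of exactly $k\ge4$ random points.*

*ii) If $N$ is geometric with ratio $e^{-\beta}$, $\beta>0$, then for every fixed $\mathbf X_{\mathcal D}$,*
$$\mathcal E(S)\asymp\sqrt{\log S}\;\exp\!\big(-\sqrt{8\beta\log S}\big).$$

*iii) If $\mathbb P(N\ge k)$ is of exact order $k^{-a}$ with $a>1$, then $\mathcal E(S)\asymp(\log S)^{1-a}$ for every fixed $\mathbf X_{\mathcal D}$.*

*These rates are attained by neural SPGs. The constants depend only on $B$, $|\mathcal D|$ and the law of $N$.*

**Remark.** The sampler of [1] is case ii) with $\beta=\log2$. In this case, the number of basis functions that is necessary and sufficient for worst-case error $\varepsilon\to0$ satisfies
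$$\log S=(1+o(1))\frac{\log^2(1/\varepsilon)}{8\beta}.$$
It is quasi-polynomial in $1/\varepsilon$ in every input dimension.

## 5 Related Works

**Finite-rank process models.** The closest result is [1, Proposition 4]. Variational implicit processes [4] already use sampled paths as basis functions, and our upper bound borrows this idea. Their restriction to a finite span motivates the recent pathwise construction of [5]. Young [6] and Ferko and Mutchler [7] give obstructions to representing processes with finite rank. Burt et al. [8] bound, from both sides, the number of inducing variables needed in Gaussian process regression. We are not aware of an earlier rate for general non-Gaussian targets in the grid-functional KL divergence.

**Gaussian mixtures.** On one fixed grid, our targets are Gaussian location mixtures. Following Li and Barron [9], Huix et al. [10, Theorem 7] obtain reverse KL error $O(\log S/S)$ with $S$ components. Their constant depends on the target and can be infinite under a second moment assumption. Ma, Wu and Yang [11] study optimal rates for univariate mixtures, using truncation to handle tails. These works count mixture components in a fixed dimension. Here one process must serve all grids, and the lower bound must allow infinitely many components.

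**Tools.** Lemma 1 below is an instance of the soft-covering argument for channel resolvability [12, 13], in the fractional-moment form of Hayashi [14]. The hard targets are random codes. Counting sign patterns to limit what a low-dimensional space can represent goes back at least to Alon, Frankl and Rödl [15]. It is also known that a one-dimensional latent variable suffices for neural generators [16]. Our contribution is the rate formula, together with the allocation and the tests that prove it.

## 6 Conclusion

We determined the order of the worst-case approximation error of SPGs in the divergence used for functional variational inference. The rate is governed by the distribution of the grid size, and no choice of decoder or basis improves it. The results count basis functions. They do not bound network sizes or analyze training, and particular targets may admit faster rates. We have not optimized the constants, including their dependence on $|\mathcal D|$. The exact rate for grids that never exceed three points, and the rate in the forward KL divergence, are left open.

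# Appendix

## A Proof of Theoretical results

Throughout, $\ell=\log S$, and $z$ denotes an independent standard Gaussian variable or vector. Besides convexity and data processing for the KL divergence, we use three standard facts.

- **(F1)** ReLU networks are dense in $C(\mathcal T)$ [17], and hence in $L^2$ of any finite Borel measure on $\mathcal T$.
- **(F2)** The KL divergence is jointly lower semicontinuous under weak convergence [18, Lemma 1.4.3]. Consequently, so is mutual information.
- **(F3)** For affine functions $\psi_1,\dots,\psi_m$ on $\mathbb R^S$ with $m\ge S$, the vector $(\mathbf 1\{\psi_i(\theta)\ge0\})_{i\le m}$ takes at most $(em/S)^S$ values as $\theta$ varies [19, 20].

### A.1 Proof of Proposition 1

Put $\lambda=3/5$. We first treat paths of bounded norm.

**Lemma 1** (Sampling paths). *Suppose $\|g\|\le r$ almost surely, where $r\ge1$. Draw $M$ independent copies of $g$. Let $\hat q$ be the process that selects one copy uniformly and adds unit white noise. Conditionally on $n=k$,*
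$$\mathbb E\,D_{KL}[\hat q(\mathbf f^{\mathbf X})\|p(\mathbf f^{\mathbf X})]\le\frac1\lambda\log\Big(1+\big((e^3r)^k/M\big)^\lambda\Big),$$
*where the expectation is over the copies and the grid.*

**Proof.** Fix $\mathbf X$. Let $\gamma\le1$ be the standard Gaussian density on $\mathbb R^k$, let $P$ be the density of $p(\mathbf f^{\mathbf X})$, and let $u_1,\dots,u_M$ be the copies evaluated on $\mathbf X$. Put $y=u_1+z$, which has density $P$. By symmetry, and then by Jensen's inequality over $u_2,\dots,u_M$, the expected divergence is
$$\mathbb E\log\frac{\sum_s\gamma(y-u_s)}{MP(y)}\le\mathbb E\log\Big(1+\frac1{MP(y)}\Big).$$
Now average over $\mathbf X$. Since $(1+t)^\lambda\le1+t^\lambda$, Jensen's inequality bounds the result by
$$\frac1\lambda\log\Big(1+M^{-\lambda}\,\mathbb E_{\mathbf X}\!\int P^{2/5}\Big).$$

Let $W(y)=\prod_i(1+y_i^2/r^2)$. Hölder's inequality and $\int_{\mathbb R}(1+t^2)^{-2/3}dt\le8$ give
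$$\int P^{2/5}\le\Big(\int PW\Big)^{2/5}\Big(\int W^{-2/3}\Big)^{3/5}\le\Big(\int PW\Big)^{2/5}(8r)^{3k/5}.$$
Given $g$, and with the grid and noise random, the factors of $W(y)$ are independent. Each has mean at most $1+(\|g\|^2+1)/r^2\le3$. Thus $\mathbb E_{\mathbf X}\int PW\le3^k$, and
$$\mathbb E_{\mathbf X}\int P^{2/5}\le(3^{2/3}\cdot8r)^{\lambda k}\le(e^3r)^{\lambda k}.\qquad\square$$

**Lemma 2** (Neural realization). *Let $p\in\mathcal P_B$ and $\mathbb En<\infty$. Let $F$ be a random function with at most $S$ possible values, all of finite norm. Let $q$ be the law of $F$ plus unit white noise. Then there are neural SPGs $q_i$ with at most $S$ basis functions whose noise-free parts $F_i$ can be coupled with $F$ so that*
$$\mathbb E\|F_i-F\|^2\to0,\qquad\limsup_i\mathcal D_{grid}[q_i\|p]\le\mathcal D_{grid}[q\|p].$$

**Proof.** Write $F=g_{s(h)}$, where $h\sim\mathcal N(0,1)$ and $s(\cdot)$ is a step function. By (F1), each $g_s$ is a limit of ReLU networks in $\|\cdot\|$. The coordinate vector $e_{s(h)}\in\mathbb R^S$ is a mean-square limit of continuous piecewise linear functions of $h$, and these are ReLU networks. Letting also $\varsigma\to0$ gives $\mathbb E\|F_i-F\|^2\to0$.

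Pass to a subsequence along which $\mathbb E|F_i(\mathbf x)-F(\mathbf x)|^2\to0$ for $\mu$-almost every $\mathbf x$. For almost every grid $\mathbf X$, the vectors $U_i=F_i(\mathbf X)$ then converge in mean square to $U=F(\mathbf X)$, and $\mathbb E|g(\mathbf X)|^2<\infty$.

Fix such a grid. Let $P$ be the density of $p(\mathbf f^{\mathbf X})$, and put $H(u)=D_{KL}[\mathcal N(u,I)\|P]$. By Jensen's inequality,
$$0\le-\log P(y)\le\tfrac n2\log2\pi+\tfrac12\mathbb E|y-g(\mathbf X)|^2,$$
so $H$ is continuous. By convexity, $0\le H(u)\le|u|^2+\mathbb E|g(\mathbf X)|^2$. Hence $\mathbb EH(U_i)\to\mathbb EH(U)$. The identity
$$D_{KL}[q_i(\mathbf f^{\mathbf X})\|P]=\mathbb EH(U_i)-I(U_i;U_i+z)$$
and (F2) now prove the desired inequality on this grid.

Finally, these divergences are at most $\mathbb E|U_i|^2+\mathbb E|g(\mathbf X)|^2$. This bound converges for almost every grid. Because $\mathbb En<\infty$, its average over grids converges to the finite average of its limit. Applying Fatou's lemma to the bound minus the divergence completes the proof. $\square$

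**Proof of Proposition 1.** Write $R=R_n(S)$, and let $C$ denote constants depending only on $B$ and the law of $n$. The definition of $R$ gives
$$R\ge4\,\mathbb P(n\ge4)\,S^{-1/2},\qquad\mathbb E[n\mathbf 1\{\ell/n\le t\}]\le Re^{2t}\quad(t\in\mathbb R). \tag{2}$$
For the second inequality, use the smallest $k\ge1$ with $\ell/k\le t$, if there is one. The value $n=0$ contributes zero here and below.

The zero basis function has grid-functional KL error at most $B(1+\mathbb En)/2$ and MMD at most $2$. By (2), it handles any bounded range of $S$. We may therefore assume that $S$ is large.

**Step 1: allocation.** Define
$$\Omega_0=\{\|g\|\le1\},\qquad\Omega_j=\{e^{j-1}<\|g\|\le e^j\}\quad(j\ge1).$$
Let $\delta_j=\mathbb P(\Omega_j)$, and let $p_j$ be the target conditioned on $\Omega_j$. Classes of probability zero are omitted. With $J=\lceil\ell/4\rceil$, we have
$$\sum_j\delta_je^{2j}\le1+e^2B,\qquad\theta:=\sum_{j>J}\delta_j\le BS^{-1/2}\le\tfrac12. \tag{3}$$
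For $j\ge0$, set
$$w_j=\frac1{(1+j)^2}+\sum_{k\ge4}\frac1{k^2(1+|j-\ell/k|)^2},\qquad S_j=\lfloor Sw_j/3\rfloor.$$
Since $\sum_jw_j\le\pi^2/6+\pi^2/9<3$, we have $\sum_jS_j\le S$. For large $S$ and $j\le J$, we also have $Sw_j/3\ge1$, and hence $S_j\ge Sw_j/6$.

Independently for each $j\le J$, construct $\hat q_j$ as in Lemma 1 from $S_j$ paths conditioned on $\Omega_j$. Put
$$\hat q=\sum_{j\le J}\frac{\delta_j}{1-\theta}\hat q_j,\qquad p'=\sum_{j\le J}\frac{\delta_j}{1-\theta}p_j.$$
Since $p\ge(1-\theta)p'$, we have $\mathcal D_{grid}[\hat q\|p]\le2\theta+\mathcal D_{grid}[\hat q\|p']$. Joint convexity and Lemma 1 give
$$\mathbb E\,\mathcal D_{grid}[\hat q\|p]\le2\theta+2\sum_{j\le J}\delta_j\,\mathbb EG_j(n),\qquad G_j(k)=\frac1\lambda\log\Big(1+\Big(\frac{6e^{k(j+3)}}{Sw_j}\Big)^\lambda\Big). \tag{4}$$

**Step 2: the bound $\mathbb EG_j(n)\le CRe^{2j}$.** For $k\le3$, we use $w_j\ge(1+j)^{-2}$ and (2) to obtain
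$$G_j(k)\le Ce^{9j/5}(1+j)^{6/5}S^{-3/5}\le CRe^{2j}.$$

For $k\ge4$, put $t=j-\ell/k$. Then $w_j^{-1}\le k^2(1+|t|)^2$. Also $6k^2\le e^{2k}$ and $(1+|t|)^2\le e^{k+k|t|/12}$. It follows that
$$G_j(k)\le\lambda^{-1}\log\big(1+e^{\lambda k(t+|t|/12+6)}\big).$$

If $t\ge-100$, this is at most $Ck(t+101)$. By (2), the total contribution of these $k$ is at most
$$C\,\mathbb E\big[n(j+101-\ell/n)_+\big]=C\int_{-\infty}^{j+101}\mathbb E[n\mathbf 1\{\ell/n\le u\}]\,du\le CRe^{2j}.$$

If $t<-100$, then $G_j(k)\le\lambda^{-1}e^{k(3.6-0.55|t|)}$. Moreover, since $k\ge4$,
$$\mathbb P(n=k)\le Re^{2\ell/k}=Re^{2j+2|t|}\le Re^{2j+k|t|/2}.$$
The product of these bounds is at most $\lambda^{-1}Re^{2j}e^{-k}$, which is summable over $k$. This proves the claim.

Together with (2), (3) and (4), the claim gives $\mathbb E\,\mathcal D_{grid}[\hat q\|p]\le CR$.

**Step 3: MMD and realization.** In this step, MMD is taken between noise-free parts. The feature map of the kernel has norm at most $1$. Independence of the sampled paths and (3) give
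$$\mathbb E\,\mathrm{MMD}^2(\hat q,p')\le\sum_{j\le J}\frac{4\delta_j^2}{S_j}\le\frac{24}S\sum_j\delta_j(1+j)^2\le\frac CS.$$
Also $\mathrm{MMD}(p',p)\le2\theta$.

By Markov's inequality, some realization of the paths satisfies both bounds of the proposition. Apply Lemma 2 to this realization. The feature map is bounded and continuous, so $\mathbb E\|F_i-F\|^2\to0$ also gives convergence in MMD. For large $i$, the neural SPG $q_i$ satisfies both bounds, after enlarging $C$. $\square$

### A.2 Proof of Proposition 2

**The target.** Let $r,M$ be positive integers, to be chosen later. Since $\mu$ is non-atomic, we can partition $\mathcal T$ into $r^M$ sets of equal measure. This gives functions $g_1,\dots,g_M$ whose values at $\mathbf x\sim\mu$ are independent and uniform on $\{r+1,\dots,2r\}$. Redefine them as zero on the null set $\mathbf X_{\mathcal D}$.

Put $\delta=B/(4r^2)$, with $r$ large enough that $\delta\le1/2$. Let $g=0$ with probability $1-\delta$, and let $g=g_m$ with probability $\delta/M$ for each $m$. The resulting target $p$ belongs to $\mathcal P_B$.

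**Notation.** Fix $q\in\mathcal Q_S$, with span $V=\operatorname{span}(\phi_1,\dots,\phi_S)$ and noise level $\tau$. We also write $q$ for the law of its noise-free part $v\in V$. Let $Q_v$ be the law of $(\mathbf x,y)=(\mathbf x,v(\mathbf x)+\tau z)$ with $\mathbf x\sim\mu$.

Let $P^k$ and $Q^k=\int Q_v^{\otimes k}\,dq(v)$ be the joint laws of $k$ random inputs and their outputs under $p$ and $q$. Put $D_k=D_{KL}[Q^k\|P^k]$. By data processing, $D_k$ is non-decreasing in $k$, and
$$\mathcal D_{grid}[q\|p]\ge\mathbb ED_N.$$

If an event $T$ has $Q^k(T)=a$ and $P^k(T)=a'$, data processing also gives
$$D_k\ge a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2. \tag{5}$$
In particular,
$$Q^k(T)\ge\alpha\ \text{ and }\ P^k(T)\le\alpha e^{-k-1}\quad\Longrightarrow\quad D_k\ge\alpha k. \tag{6}$$

Let $\kappa(t)=e^{-t^2}$, and note that $\sum_{u\in\mathbb Z}\kappa(t-u)\le1+\sqrt\pi<3$. We measure how well $v$ imitates $g_m$ by
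$$A_m(v)=\mathbb E_{Q_v}\kappa(y-g_m(\mathbf x))\in[0,1].$$
Fix the absolute constants
$$b=e^{16},\qquad\eta=(4b)^{-2},\qquad L=32e^2/\eta.$$
For a given $k$, let $E_m$ be the event $\{\sum_{i\le k}(y_i-g_m(\mathbf x_i))^2\le16k\}$.

**Lemma 3** (One function). *For every $v$ and $k\ge4$,*
$$Q_v^{\otimes k}\Big(\bigcup_{m:\,A_m(v)\le\eta}E_m\Big)\le M(6b/r)^k+\tfrac18.$$

**Proof.** Index the coordinates of $\mathbb R^r$ by $u\in\{r+1,\dots,2r\}$. Put $\zeta_u(\mathbf x)=\mathbb E_z\kappa(v(\mathbf x)+\tau z-u)$. Then $|\zeta(\mathbf x)|^2\le\sum_u\zeta_u(\mathbf x)\le3$.

The functions $\xi_m(\mathbf x)=e_{g_m(\mathbf x)}-r^{-1}\mathbf 1$ are independent and centered. They are therefore orthogonal in $L^2(\mu;\mathbb R^r)$, and their norms are at most $1$. Moreover,
$$\langle\zeta,\xi_m\rangle=A_m-\bar A,\qquad\bar A=r^{-1}\int\sum_u\zeta_u\,d\mu\le3/r.$$
Bessel's inequality gives $\sum_m(A_m-\bar A)^2\le3$. If $A_m>6/r$, then $A_m\le2(A_m-\bar A)$. Hence
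$$\sum_{m:\,A_m\le\eta}A_m^k\le M(6/r)^k+12\eta^{k-2}.$$
Since $\mathbf 1_{E_m}\le b^k\prod_i\kappa(y_i-g_m(\mathbf x_i))$, we have $Q_v^{\otimes k}(E_m)\le b^kA_m^k$. It remains to note that
$$12b^k\eta^{k-2}\le12b^k\eta^{k/2}=12\cdot4^{-k}\le\tfrac18.\qquad\square$$

**Lemma 4** (The whole span). *There are absolute constants $K\ge1$ and $r_1$ such that, for $r\ge r_1$, the set*
$$\mathcal I=\{m:\ A_m(v)>\eta\text{ for some }v\in V\}$$
*has at most $KS$ elements.*

**Proof.** Write $I=|\mathcal I|$, and assume $I\ge S$. For each $m\in\mathcal I$, choose $v_m\in V$ with $A_m(v_m)>\eta$. For all $\tau\ge0$ and $t\ne0$,
$$\mathbb E\kappa(t+\tau z)=(1+2\tau^2)^{-1/2}e^{-t^2/(1+2\tau^2)}\le1/|t|.$$
Thus $\mu(|v_m-g_m|\le2/\eta)\ge\eta/2$.

Let $\mathcal G$ be the set of inputs at which $|v_m-g_m|\le2/\eta$ for at least $\eta I/4$ indices $m\in\mathcal I$. Averaging over $m$ shows that $\mu(\mathcal G)\ge\eta/4$.

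Fix an integer $H\ge2$ with $2(2/H)^{\eta/4}\le e^{-1}$, and put $r_1=H(4/\eta+1)$. The points $r+ir/H$, for $1\le i<H$, divide $\mathbb R$ into $H$ intervals. For each interval, at most $r/H+4/\eta+1\le2r/H$ members of $\{r+1,\dots,2r\}$ lie within distance $2/\eta$ of it.

The *pattern* of $\mathbf x$ records which interval contains $v_m(\mathbf x)$, for every $m\in\mathcal I$. Each $v_m(\mathbf x)$ is a linear function of $(\phi_s(\mathbf x))_{s\le S}$. By (F3), at most $(eHI/S)^S$ patterns occur.

Fix a pattern. Under $\mathbf x\sim\mu$, the events that $g_m(\mathbf x)$ lies within $2/\eta$ of its prescribed interval are independent, and each has probability at most $2/H$. The probability that at least $\eta I/4$ of them hold is at most $2^I(2/H)^{\eta I/4}\le e^{-I}$.

With $t=I/S$, a union bound over patterns gives
$$\eta/4\le\mu(\mathcal G)\le(eHte^{-t})^S.$$
Hence $eHte^{-t}\ge\eta/4$, which bounds $t$ by an absolute constant. $\square$

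**Lemma 5** (Three alternatives). *There is $c_0>0$, depending only on $B$, with the following property. Suppose $\ell\ge8/\eta$, let $k_0\ge4$ be an integer, and put $\Delta=c_0S^{-2/k_0}$. Then there is $p\in\mathcal P_B$ such that every $q\in\mathcal Q_S$ satisfies at least one of:*

*a) $D_2\ge\Delta$;*

*b) $D_k\ge\Delta k$ for all $k\ge k_0$;*

*c) $D_k\ge\Delta k$ for $k=k_0$ and for all $k$ with $\ell\le k\le k_0$.*

**Proof.** Use the target above with
$$M=\lceil KSL^{k_0}\rceil,\qquad r=\lceil r_0S^{1/k_0}\rceil.$$
Let $\varepsilon_r=\mathbb P(z>r/2)\le e^{-r^2/8}$. Choose $r_0\ge\max\{r_1,96KbL\}$, depending only on $B$, so that every $r\ge r_0$ satisfies
$$\delta\le\tfrac12,\qquad2\sqrt{\varepsilon_r}\le\delta e^{-3},\qquad4eLr^{-\eta/4}\le\min\{1,B/(4K)\}. \tag{7}$$
These choices give $\delta\ge BS^{-2/k_0}/(16r_0^2)$ and $\varepsilon_r\le\delta/100$. By Lemma 4, $|\mathcal I|/M\le L^{-k_0}$. For $k\ge k_0$, we also have
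$$M(6b/r)^k\le2K(6bL/r_0)^{k_0}\le\tfrac18. \tag{8}$$

**Step 1: $q$ must produce large functions.** Put $\pi(v)=Q_v(y>r/2)$, and call $v$ *high* if $\pi(v)\ge3/4$. Consider the events
$$T_1=\{y_1>r/2,\ y_2>r/2\},\qquad T_2=\{y_1>r/2,\ y_2\le r/2\}.$$
Under the target, $P^2(T_1)\ge\delta(1-\varepsilon_r)^2\ge0.9\delta$ and $P^2(T_2)\le\varepsilon_r\le\delta/100$.

If $v$ is not high, then $\pi(v)^2\le3\pi(v)(1-\pi(v))$. Therefore
$$q(\text{high})\ge Q^2(T_1)-3Q^2(T_2).$$
If $q(\text{high})<\delta/4$, then $Q^2(T_1)\le\delta/2$ or $Q^2(T_2)\ge\delta/12$. In either case (5) gives $D_2\ge\delta/30$, which is alternative a). From now on, assume $q(\text{high})\ge\delta/4$.

**Step 2: large functions miss most of the $g_m$.** For $k\ge k_0$ and $\mathcal J\subset\{1,\dots,M\}$, define
$$T(\mathcal J)=\{\text{at least }k/2\text{ of the }y_i\text{ exceed }r/2\}\setminus\bigcup_{m\in\mathcal J}E_m.$$
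Given $g=0$, this event has probability at most $2^k\varepsilon_r^{k/2}\le\delta e^{-3k}$, by (7). Given $g=g_m$ with $m\in\mathcal J$, its probability is at most
$$\mathbb P(\chi_k^2>16k)\le2^{k/2}e^{-4k}\le e^{-3k}.$$
Thus
$$P^k(T(\mathcal J))\le2\delta e^{-3k}+\delta(1-|\mathcal J|/M). \tag{9}$$

If $v$ is high, Markov's inequality shows that at least $k/2$ outputs exceed $r/2$ with probability at least $1/2$. By Lemma 3 and (8),
$$Q_v^{\otimes k}(T(\mathcal J))\ge\tfrac14\quad\text{if $v$ is high and $A_m(v)\le\eta$ for all }m\in\mathcal J. \tag{10}$$

Take $k=k_0$, and let $\mathcal J$ be the complement of $\mathcal I$. Then (9) and (10) give
$$Q^k(T(\mathcal J))\ge\delta/16,\qquad P^k(T(\mathcal J))\le3\delta e^{-3k}\le(\delta/32)e^{-k-1}.$$
By (6),
$$D_{k_0}\ge\delta k_0/32. \tag{11}$$

**Step 3: other grid sizes.** Call $v$ *far* if $A_m(v)\le\eta$ for every $m$. By Step 1, one of the following two cases holds.

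*Case 1: the functions that are both high and far have mass at least $\delta/8$.* Take $\mathcal J=\{1,\dots,M\}$ and any $k\ge k_0$. By (9) and (10),
$$Q^k(T(\mathcal J))\ge\delta/32,\qquad P^k(T(\mathcal J))\le(\delta/32)e^{-k-1}.$$
Hence $D_k\ge\delta k/32$, which is alternative b).

*Case 2: the functions that are not far have mass at least $\delta/8$.* Let $\ell\le k\le k_0$, and put
$$T'=\bigcup_{m\in\mathcal I}E'_m,\qquad E'_m=\Big\{\sum_{i\le k}\kappa(y_i-g_m(\mathbf x_i))\ge\eta k/2\Big\}.$$
If $v$ is not far, then $A_m(v)>\eta$ for some $m\in\mathcal I$. Since $0\le\kappa\le1$, this implies $Q_v^{\otimes k}(E'_m)\ge\eta/2$. Hence $Q^k(T')\ge\delta\eta/16$.

Under the target, condition on $g=0$ or on $g=g_{m'}$ with $m'\ne m$. Then $y_i$ is independent of $g_m(\mathbf x_i)$. The variables $\kappa_i=\kappa(y_i-g_m(\mathbf x_i))$ are therefore independent with means at most $3/r$. By convexity, $\mathbb Er^{\kappa_i}\le1+(r-1)\mathbb E\kappa_i\le4$. So $E'_m$ has conditional probability at most $(4r^{-\eta/2})^k$, and
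$$P^k(T')\le\delta L^{-k_0}+KS(4r^{-\eta/2})^k.$$

Since $S\le e^k$ and $\eta k/4\ge2$, the second term is at most $Kr^{-2}(4er^{-\eta/4})^k$. By (7) and $r^{-2}=4\delta/B$, this is at most $\delta L^{-k}$. Consequently,
$$P^k(T')\le2\delta L^{-k}\le(\delta\eta/16)e^{-k-1}.$$
By (6), $D_k\ge\delta\eta k/16$. Together with (11), this is alternative c).

All cases hold with $c_0=\eta B/(256r_0^2)$. $\square$

**Proof of Proposition 2.** The function $\mathcal E$ is non-increasing, and $R_N(S)>0$. It therefore suffices to treat $\ell\ge8/\eta$. Put $\rho=\mathbb P(N\ge2)>0$.

For every $k_0\ge4$, Lemma 5 and the monotonicity of $D_k$ give
$$\mathcal E(S)\ge c_0S^{-2/k_0}\min\{\rho,\ k_0\mathbb P(N\ge k_0)\}. \tag{12}$$
For $k_0\ge\ell$, they also give
$$\mathcal E(S)\ge c_0e^{-2}\min\big\{\rho,\ \mathbb E[N\mathbf 1\{N\ge k_0\}],\ \mathbb E[N\mathbf 1\{\ell\le N\le k_0\}]\big\}. \tag{13}$$

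If $\mathbb EN=\infty$, taking $k_0$ large in (13) gives $\mathcal E(S)\ge c_0e^{-2}\rho$, as required.

Now suppose $\mathbb EN<\infty$, and define
$$\alpha=\sup_{k\ge4}k\,\mathbb P(N\ge k)S^{-2/k},\qquad\omega=\mathbb E[N\mathbf 1\{N\ge\ell\}].$$
Since $k\mathbb P(N\ge k)\le\mathbb EN$, (12) gives $\mathcal E(S)\ge c\alpha$.

If $\omega>0$, choose $k_0$ as a median of the finite measure $k\mathbb P(N=k)$ on the integers $k\ge\ell$. Both expectations in (13) are then at least $\omega/2$. Since $\omega\le\mathbb EN$, we obtain $\mathcal E(S)\ge c\omega$.

It remains to bound each term $S^{-2/k}\mathbb E[N\mathbf 1\{N\ge k\}]$ by $C(\alpha+\omega)$. For $k\ge\ell$, the term is at most $\omega$. For $k\le3$, it is at most
$$S^{-1/2}\mathbb EN\le\frac{\alpha\,\mathbb EN}{4\,\mathbb P(N\ge4)}.$$
For $4\le k<\ell$, a dyadic decomposition gives
$$\mathbb E[N\mathbf 1\{k\le N<\ell\}]\le\sum_{i\ge0:\,2^ik<\ell}2^{i+1}k\,\mathbb P(N\ge2^ik)\le2\alpha\sum_{i\ge0:\,2^ik<\ell}e^{2\ell/(2^ik)}.$$
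Consecutive exponents in the last sum decrease by more than $1$, so that sum is at most $2S^{2/k}$. The term is therefore at most $4\alpha+\omega$. $\square$

### A.3 Proof of Proposition 3

Suppose $\mathbb EN<\infty$. For every $k\ge1$,
$$R_n(S)\le\max\big\{S^{-2/k}\mathbb En,\ \mathbb E[n\mathbf 1\{n\ge k\}]\big\}.$$
Letting $S\to\infty$ and then $k\to\infty$, Proposition 1 gives $\mathcal E(S)\to0$. If $\mathbb EN=\infty$, Proposition 2 bounds $\mathcal E(S)$ away from zero.

When $\mathbb EN<\infty$, we have $R_N(S)\le\mathbb EN$. The two propositions then give
$$c\,R_N(S)\le\mathcal E(S)\le C\,R_n(S).$$
This proves i), since in that case $n=N$.

For ii), let $Z$ be either $N$ or $n$. Then $\mathbb E[Z\mathbf 1\{Z\ge k\}]$ is of exact order $ke^{-\beta k}$, uniformly in $k\ge1$. With $k_*=\sqrt{2\ell/\beta}$,
$$ke^{-\beta k}S^{-2/k}=e^{-\sqrt{8\beta\ell}}\cdot k\,e^{-\beta(k-k_*)^2/k}.$$
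The last factor is at most $2k_*$ for $k\le2k_*$. For $k>2k_*$, it is at most $ke^{-\beta k/4}\le C$. At $k=\lceil k_*\rceil$, it is at least $k_*e^{-\beta}$. Hence $R_Z(S)\asymp\sqrt\ell\,e^{-\sqrt{8\beta\ell}}$.

For iii), $\mathbb E[Z\mathbf 1\{Z\ge k\}]$ is of exact order $k^{1-a}$ for both choices of $Z$. We have
$$k^{1-a}S^{-2/k}=\ell^{1-a}(\ell/k)^{a-1}e^{-2\ell/k}\le C\ell^{1-a},$$
and this order is attained at $k=\lceil\ell\rceil$. $\square$
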